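\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\bu}{\bm{u}}
\newcommand{\B}{\bm{B}}
\newcommand{\X}{\bm{X}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\rel}{\trianglelefteq_k}
\newcommand{\inprod}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{Exact SDP Relaxations of Separable QCQPs,\\ One Block at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a one-paragraph proof of a theorem of Kojima, Kim, and Arima: a separable quadratically constrained quadratic program (QCQP) inherits exactness of its semidefinite programming relaxation (SDPR) from its sub-QCQPs. The earlier arguments divide the right-hand side among the blocks, treat the resulting subproblems separately, and reassemble their solutions. We instead keep one feasible solution of the whole SDPR and make its blocks rank one in turn. The proof uses only the definition of an infimum, and it needs the SDPR only to be bounded below. Two examples show that this assumption is strictly weaker than the original one and cannot be omitted.
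\end{abstract}

\section{Introduction}
\label{section:introduction}

The optimal value $\zeta$ of a quadratically constrained quadratic program (QCQP) is hard to compute in general. Its semidefinite programming relaxation (SDPR) \cite{SHOR1987} is a convex problem with optimal value $\eta\le\zeta$, and is called \emph{exact} when $\eta=\zeta$. Exactness is known under several kinds of hypotheses, among them
\begin{description}
\item[(a)] convexity of the problem \cite{BENTAL2001},
\item[(b)] sign conditions on the sparsity graph of the data \cite{SOJOUDI2014},
\item[(c)] conditions that limit the number of constraints of a separable homogeneous problem \cite{HUANG2010}.
\end{description}
Kojima, Kim, and Arima \cite{KKA2026a} showed that problems which are exact for different reasons can be joined into a larger exact problem.

Their setting is as follows. Let $f^p_k:\Real^{n^p}\to\Real$ $(1\le p\le\hat p,\ 0\le k\le m)$ be quadratic functions, and let each $\rel$ be one of the relations $\le$, $=$, $\ge$. The $p$th \emph{sub-QCQP}, with right-hand side $\bdelta^p\in\Real^m$, is
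\begin{equation}
\zeta^p(\bdelta^p)=\inf\left\{f^p_0(\bu^p): f^p_k(\bu^p)\rel\delta^p_k\ (1\le k\le m)\right\}.
\label{eq:QCQPp}
\end{equation}
The \emph{horizontal connection} of the sub-QCQPs, with right-hand side $\bgamma\in\Real^m$, is
\begin{equation}
\zeta(\bgamma)=\inf\left\{\sum_{p=1}^{\hat p}f^p_0(\bu^p):\sum_{p=1}^{\hat p}f^p_k(\bu^p)\rel\gamma_k\ (1\le k\le m)\right\}.
\label{eq:QCQP}
\end{equation}
Write $\eta^p(\bdelta^p)$ and $\eta(\bgamma)$ for the optimal values of their SDPRs, which are displayed in \eqref{eq:SDPRp} and \eqref{eq:SDPR} below. An infeasible problem has optimal value $+\infty$.

\begin{theorem}\label{theorem:main}
Let $\bgamma\in\Real^m$, and suppose that
\begin{description}
\item[(I)] $\eta^p(\bdelta^p)=\zeta^p(\bdelta^p)$ for all $p\in\{1,\ldots,\hat p\}$ and all $\bdelta^p\in\Real^m$ such that $\eta^p(\bdelta^p)$ is finite, and
\item[(II$'$)] $\eta(\bgamma)>-\infty$.
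\end{description}
Then $\eta(\bgamma)=\zeta(\bgamma)$.
\end{theorem}

\noindent
The main theorem of \cite{KKA2026a}, Theorem~1.1 there, draws the same conclusion from (I) and
\begin{description}
\item[(II)] the infimum in SDPR~\eqref{eq:SDPR} is attained.
\end{description}
Since (II) implies (II$'$), Theorem~\ref{theorem:main} contains it in full.

The proof in \cite[Section~3]{KKA2026a} follows the pattern of primal decomposition by resource allocation (see, e.g., \cite{SILVERMAN1972}). It has three stages.
\begin{description}
\item[(i) Allocation.] An optimal solution of the SDPR is used to assign a right-hand side to every block.
\item[(ii) Local optimality.] Each block of that solution is shown, by contradiction, to be optimal for its subproblem.
\item[(iii) Reassembly.] The optimal values of the subproblems are added up, and independently chosen feasible solutions of the sub-QCQPs are combined into a feasible solution of \eqref{eq:QCQP}.
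\end{description}
The same authors later carried this scheme over to sparse QCQPs, with exactness understood as the existence of an optimal solution of rank at most one \cite[Theorem~3.2]{KKA2026b}. They also expressed the value of the SDPR as an infimum over all allocations \cite[Lemma~3.1]{KKA2026b}. That formula offers a second route to the theorem, discussed in Remark~\ref{remark:comparison}. We know of no other proofs.

Our contribution is a proof that needs none of the three stages. Once all blocks but one are fixed, the large SDPR \emph{is} the SDPR of a sub-QCQP, so Assumption~(I) applies to it directly. The free block can therefore be made rank one, after which we pass to the next block.

Rounding one variable at a time is an old device. It is the usual way to see that a multilinear function attains its minimum over a cube at a vertex (see \cite{ROSENBERG1972}). A matrix counterpart of that fact is the equivalence between biquadratic optimization over spheres and its bilinear SDP relaxation \cite{LING2009}. Two of our ingredients also occur in \cite{KKA2026a} in other roles: stage~(ii) exchanges a single block to reach its contradiction, and Example~5.2 there evaluates the residual right-hand sides in \eqref{eq:residual} at a fixed optimal solution. What we add is the observation that, if the residuals are recomputed after every exchange, the exchanges alone prove the theorem.

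Section~\ref{section:SDPR} writes out the two SDPRs. Section~\ref{section:proof} contains the proof and compares it with the earlier ones. Section~\ref{section:examples} gives two examples on Assumption~(II$'$), and Section~\ref{section:conclusion} closes with some comments.

\section{SDPRs of QCQPs~\eqref{eq:QCQPp} and~\eqref{eq:QCQP}}
\label{section:SDPR}

We write $\Sym^n$ for the real symmetric matrices of order $n$, $\Sym^n_+$ for the positive semidefinite ones, and $\inprod{\cdot}{\cdot}$ for the trace inner product. Define $\B^p_k\in\Sym^{n^p+1}$ by
\[
f^p_k(\bu^p)=\left\langle\B^p_k,\,
\begin{pmatrix}\bu^p\\1\end{pmatrix}\begin{pmatrix}\bu^p\\1\end{pmatrix}^{T}\right\rangle
\qquad(\bu^p\in\Real^{n^p}),
\]
and let $\Delta^p=\{\X\in\Sym^{n^p+1}_+:X_{n^p+1,n^p+1}=1\}$. The SDPRs considered in \cite{KKA2026a} are
\begin{align}
\eta^p(\bdelta^p)&=\inf\left\{\inprod{\B^p_0}{\X^p}:\X^p\in\Delta^p,\
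\inprod{\B^p_k}{\X^p}\rel\delta^p_k\ (1\le k\le m)\right\},
\label{eq:SDPRp}\\[4pt]
\eta(\bgamma)&=\inf\left\{\sum_{p=1}^{\hat p}\inprod{\B^p_0}{\X^p}:
\begin{array}{l}
\X^p\in\Delta^p\ (1\le p\le\hat p),\\[3pt]
\displaystyle\sum_{p=1}^{\hat p}\inprod{\B^p_k}{\X^p}\rel\gamma_k\ (1\le k\le m)
\end{array}\right\}.
\label{eq:SDPR}
\end{align}
The rank-one members of $\Delta^p$ are exactly the matrices $\binom{\bu^p}{1}\binom{\bu^p}{1}^T$. Thus QCQPs~\eqref{eq:QCQPp} and~\eqref{eq:QCQP} are SDPRs~\eqref{eq:SDPRp} and~\eqref{eq:SDPR} with every block $\X^p$ required to have rank one. In particular, $\eta(\bgamma)\le\zeta(\bgamma)$.

\section{Proof of Theorem~\ref{theorem:main}}
\label{section:proof}

It suffices to show that $\zeta(\bgamma)<t$ for every real $t>\eta(\bgamma)$. Take a feasible solution $(\X^1,\ldots,\X^{\hat p})$ of SDPR~\eqref{eq:SDPR} with objective value less than $t$. For $p=1,\ldots,\hat p$ in turn, fix the other blocks at their current values and put
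\begin{equation}
c=\sum_{q\ne p}\inprod{\B^q_0}{\X^q},\qquad
\delta^p_k=\gamma_k-\sum_{q\ne p}\inprod{\B^q_k}{\X^q}\quad(1\le k\le m).
\label{eq:residual}
\end{equation}
As a problem in $\X^p$ alone, \eqref{eq:SDPR} is \eqref{eq:SDPRp} with the constant $c$ added to the objective. Hence
\[
-\infty<\eta(\bgamma)\le c+\eta^p(\bdelta^p)<t,
\]
so Assumption~(I) gives $c+\zeta^p(\bdelta^p)<t$. We can therefore replace $\X^p$ by a rank-one matrix, keeping the solution feasible and its objective value less than $t$. After the last replacement every block has rank one, so $\zeta(\bgamma)<t$. \qed

\begin{remark}\label{remark:comparison}
In the present notation, the formula of \cite[Lemma~3.1]{KKA2026b} reads
\[
\eta(\bgamma)=\inf\left\{\sum_{p=1}^{\hat p}\eta^p(\bdelta^p):
\begin{array}{l}
\eta^p(\bdelta^p)<\infty\ (1\le p\le\hat p),\\[3pt]
\sum_{p=1}^{\hat p}\delta^p_k\rel\gamma_k\ (1\le k\le m)
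\end{array}\right\}.
\]
Under (II$'$) all the values $\eta^p(\bdelta^p)$ occurring here are finite, so (I) and stage~(iii) also yield Theorem~\ref{theorem:main}. The weakening of (II) is thus within reach of the earlier methods. This route avoids stage~(ii), but it uses allocation once and reassembly twice: for matrices in proving the formula, and for vectors in applying it. The proof above uses neither, and it applies (I) only $\hat p$ times for each $t$.
\end{remark}

\begin{remark}\label{remark:relations}
One can check that reassembly has been removed and is not merely left implicit. Let $a\rel b$ mean $a-b\in K_k$, where $K_k$ is any subset of $\Real$. Allocation uses $0\in K_k$. Local optimality and reassembly add and chain the relations, which uses $K_k+K_k\subseteq K_k$. This inclusion already fails for the two-sided constraint given by $K_k=[-1,1]$. Our proof only moves a constant from one side of $\rel$ to the other, so it holds word for word for arbitrary sets $K_k$.
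\end{remark}

\section{Examples}
\label{section:examples}

The first example satisfies (I) and (II$'$) but not (II). The second shows that (I) alone does not imply exactness. In both, $\hat p=2$ and $m=1$, and superscripts on $X$, $f$, $\eta$ and $\zeta$ are block indices.

\begin{example}
Consider
\[
\zeta(1)=\inf\{x^2+w^2: xy+w\ge1\},
\]
with $f^1_0=x^2$, $f^1_1=xy$, $f^2_0=w^2$ and $f^2_1=w$. Let $\delta\in\Real$. In the first block the relaxed objective $X^1_{11}$ is nonnegative, and $(x,y)=(\epsilon,\delta/\epsilon)$ is feasible for every $\epsilon>0$. Hence $\eta^1(\delta)=\zeta^1(\delta)=0$. In the second block, $X^2_{11}\ge(X^2_{12})^2$ gives $\eta^2(\delta)=\zeta^2(\delta)=(\max\{\delta,0\})^2$. Thus (I) holds.

SDPR~\eqref{eq:SDPR} minimizes $X^1_{11}+X^2_{11}$ subject to $X^1_{12}+X^2_{12}\ge1$. Its objective is nonnegative, so (II$'$) holds, and the points $(x,y,w)=(\epsilon,1/\epsilon,0)$ confirm that $\eta(1)=\zeta(1)=0$. A solution of value $0$ would have $X^1_{11}=X^2_{11}=0$. Positive semidefiniteness would then force $X^1_{12}=X^2_{12}=0$, violating the constraint. So (II) fails.
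\end{example}

\begin{example}
Consider
\[
\zeta(0)=\inf\{-x^2+w^2: x+w=0\}=0,
\]
with $f^1_0=-x^2$, $f^1_1=x$, $f^2_0=w^2$ and $f^2_1=w$. The SDPR of the first block fixes $X^1_{12}=\delta$ and allows any $X^1_{11}\ge\delta^2$, so $\eta^1(\delta)=-\infty$ for all $\delta$. For the second block, $\eta^2(\delta)=\zeta^2(\delta)=\delta^2$. Thus (I) holds. However, $X^1_{11}$ is also unbounded above in SDPR~\eqref{eq:SDPR} with the second block fixed, so $\eta(0)=-\infty<\zeta(0)$.
\end{example}

\section{Concluding remarks}
\label{section:conclusion}

Exactness of a horizontal connection follows from a single pass through its blocks. Under Assumption~(I), if QCQP~\eqref{eq:QCQP} is bounded below, then its SDPR is exact if and only if the SDPR is bounded below too.

The allocation argument remains useful for a different purpose. It calls on local exactness only at the right-hand sides induced by one optimal solution, a feature exploited in \cite[Theorem~3.2]{KKA2026b}. Our right-hand sides \eqref{eq:residual} depend on $t$ and on the earlier replacements. Assumption~(I) covers all of them, so nothing is lost for \cite[Theorem~1.1]{KKA2026a}, but we do not claim a new proof of that later result.

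\end{document}
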